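# Finite-sample inference for regression discontinuity design under log-concavity, without a smoothness constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly valid confidence intervals for regression discontinuity design usually require a numerical bound on the slope or curvature of the regression function. We show that, for binary outcomes, a qualitative assumption can replace this bound: the running variable has a log-concave density given each potential outcome. Under this assumption and random sampling, we construct an interval that has no tuning parameter and is valid in finite samples. If the outcome probabilities at the cutoff are bounded away from zero and one, its expected length is $O(n^{-1/3})$, and it is $O(n^{-2/5})$ when the density of the running variable is twice differentiable at the cutoff. For each potential outcome separately, the length is optimal up to a constant at every such distribution and sample size. For the treatment effect, it is optimal up to a constant in large samples when the log-densities have comparable, nonzero curvature. The method uses the running variable on the opposite side of the cutoff, and every interval that is valid conditional on the running variable is uninformative in this model. We extend the method to fuzzy designs with log-concavity in each treatment–outcome cell, and to real-valued outcomes that are jointly log-concave with the running variable.

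## 1. Introduction

Inference in a regression discontinuity (RD) design must account for the bias of extrapolating a regression function to the cutoff. Bias-aware methods control it through a bound on a derivative of that function (Armstrong and Kolesár, 2018; Imbens and Wager, 2019; Noack and Rothe, 2024). Their finite-sample versions also need normal errors with known variances. Ishihara, Sawada, and Yata (2025) show that the last two requirements disappear for a binary outcome, because its mean determines its distribution. Their procedure needs only one input, the Lipschitz constant.

This remaining input is hard to remove. Under continuity alone, informative inference is impossible (Kamat, 2018; Bertanha and Moreira, 2020). Within the usual smoothness classes, the bound cannot be learned from the data without giving up uniform coverage (Low, 1997; Armstrong and Kolesár, 2018). Applications, including that of Ishihara et al. (2025), therefore use a rule of thumb, and the coverage guarantee does not account for that step. Monotonicity or concavity of the regression function removes the need for a bound at an interior point. At a boundary, these restrictions bound the function from one side only.

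In this study, we use the binary outcome in a second way. A binary potential outcome divides the population into two groups, and we assume that the running variable has a log-concave density in each group. This holds in every threshold-crossing model in which the running variable and the latent index have a jointly log-concave density. Restrictions of this type are familiar in economics (Heckman and Honoré, 1990; Bagnoli and Bergstrom, 2005), and they involve no numerical constant.

The argument is as follows. Above the cutoff, we observe the densities of the two groups defined by the treated outcome. Log-concavity bounds each of them from above at and below the cutoff. Below the cutoff the groups are not observed, but their sum is, because it is the density of the running variable. An upper bound on one group therefore gives a lower bound on the other. This supplies the missing side, and the cutoff can be treated like an interior point.

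Our first result is a closed-form confidence interval with finite-sample coverage over the whole model (Theorem 2.1). Suppose that the outcome probabilities at the cutoff are at least $\eta>0$. The expected length is then at most a constant times an explicit bias-plus-noise quantity $\delta_n$ that depends on the distribution. This quantity is always $O(n^{-1/3})$, the rate that Ishihara et al. (2025) obtain with a known Lipschitz constant. It is $O(n^{-2/5})$ whenever the density of the running variable is twice differentiable at the cutoff.

We also prove matching lower bounds. Consider one potential outcome, and impose the assumption on that outcome. At each distribution with probabilities at least $\eta$ and at each sample size, every valid interval has expected length at least a constant times $\delta_n$. This is so even if the interval is tailored to that distribution and observes the outcome on both sides of the cutoff (Theorem 3.1). For the treatment effect, we prove the matching bound in large samples when the four log-densities have comparable, nonzero curvature (Theorem 4.1). In contrast, every interval with coverage conditional on the running variable is uninformative in this model (Theorem 3.2).

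The method also covers fuzzy designs, which Ishihara et al. (2025) leave for future work, if log-concavity holds in each treatment–outcome cell (Theorem 4.2). It covers real-valued outcomes that are jointly log-concave with the running variable, at the cost of a factor $\log n$ when they are unbounded (Theorem 4.3). In that setting it requires no variance, normality, range, or smoothness constant.

Our model neither contains nor is contained in the Lipschitz model. It requires a randomly sampled, continuous running variable, and it restricts counterfactual outcomes beyond the cutoff. We have not optimized constants, and our interval can be very conservative in small samples.

Our results build on the literature on shape-restricted inference. Cai, Low, and Xia (2013) construct intervals that are optimal up to a constant at each convex regression function, at an interior point. We use their benchmark and their idea of pairing estimators whose biases have opposite signs. Hengartner and Stark (1995), Dümbgen (2003), and Walther, Ali, Shen, and Boyd (2022) give finite-sample bands for shape-restricted curves. Dümbgen, Kolesnyk, and Wilke (2017) show that log-concavity of both a distribution function and its complement gives two-sided bounds, and Goff (2022) uses this fact in bunching designs. With a uniform running variable, our assumption imposes their pair of restrictions on the regression function.

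In RD designs, Kwon and Kwon (2020) use monotonicity to obtain one-sided intervals without a Lipschitz constant, but their two-sided intervals need one. Eckles, Ignatiadis, Wager, and Wu (2025) replace smoothness bounds with a known distribution of noise in the running variable. We are not aware of earlier work that combines log-concavity with the density on the opposite side of the cutoff.

## 2. Our confidence interval and its properties

### 2.1. Setting

Let $\{R_i,Y_i(0),Y_i(1)\}_{i=1}^n$ be a random sample with $n\ge2$. The running variable $R_i$ is scalar, the cutoff is zero, and $D_i=1\{R_i\ge0\}$. We observe $R_i$ and $Y_i(D_i)$. The outcomes take values in a known set $\mathcal Y$ with $J\ge2$ elements. The main case is $\mathcal Y=\{0,1\}$, and larger finite sets are used for fuzzy designs.

A nonnegative function is log-concave if its logarithm, which may equal $-\infty$, is concave. Let $\mathcal L$ be the class of distributions of a pair $(R,Y)$ such that

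$$P(R\in A,\ Y=y)=\int_A g_y(r)\,dr,\qquad y\in\mathcal Y,$$

where each $g_y$ is log-concave and continuous at zero, and $g\equiv\sum_y g_y$ satisfies $g(0)>0$. Write

$$\ell_y\equiv\log g_y,\qquad p_y\equiv g_y(0)/g(0)=P(Y=y\mid R=0).$$

For $\eta>0$, let $\mathcal L(\eta)$ be the subclass on which $\min_y p_y\ge\eta$. Our procedure does not use $\eta$.

**Assumption 2.1.** For $d=0,1$, the distribution of $(R,Y(d))$ belongs to $\mathcal L$.

When both potential outcomes are involved, we write $g_{d,y}$, $\ell_{d,y}$, and $p_{d,y}$. For binary outcomes, the average treatment effect at the cutoff is $\tau\equiv p_{1,1}-p_{0,1}$.

In the rest of this section we take $Y=Y(1)$. Thus $R_i$ is always observed, and $Y_i$ is observed only when $R_i\ge0$. The untreated outcome is handled by replacing $R_i$ with $-R_i$.

**Remark 2.1.** Prékopa's (1973) theorem states that integrating a log-concave function over some of its arguments leaves a log-concave function of the others. Hence each $g_y$ is log-concave if $R$ and a latent vector have a jointly log-concave density and each event $\{Y=y\}$ is a convex set in these variables. Logit and probit models with a linear index and a log-concave running variable are examples. Another example takes $R$ to be normal given $Y$, with unequal means and variances. In that example $g$ may be bimodal, and the regression function is not monotone.

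**Remark 2.2.** Let $Y$ be binary and $f(r)=P(Y=1\mid R=r)\in(0,1)$. For smooth functions, log-concavity of $gf$ and $g(1-f)$ says that

$$(1-f)(\log g)''-\frac{(f')^2}{1-f}\ \le\ f''\ \le\ \frac{(f')^2}{f}-f(\log g)''.$$

The density of the running variable and the slope of $f$ thus bound the curvature of $f$ from both sides. For constant $g$, these are the inequalities in Theorem 1 of Dümbgen et al. (2017). Our procedure neither estimates these derivatives nor assumes that they exist.

**Remark 2.3.** For coverage, it is enough to assume log-concavity on a given interval around the cutoff. Conditional on their number, the observations in that interval form a random sample that satisfies Assumption 2.1.

### 2.2. Bounding the outcome probabilities at a given bandwidth

For $h>0$, define

$$a_y\equiv P(0\le R\le h,\ Y=y),\qquad b_y\equiv P(h<R\le 2h,\ Y=y),\qquad c\equiv P(-h\le R<0).$$

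These $2J+1$ cell probabilities are identified, and we suppress their dependence on $h$. The probabilities $c_y\equiv P(-h\le R<0,\ Y=y)$ are not observed. When $b_y>0$, let $e_y\equiv a_y^2/b_y$, which is the log-linear extrapolation of $c_y$.

For $a,x>0$, define

$$\Psi(a,x)\equiv\Big(\int_0^1a^{-s}x^{s-1}\,ds\Big)^{-1},$$

which equals $ax\log(x/a)/(x-a)$ when $a\ne x$. Set $\Psi(a,x)=0$ if $ax=0$. The function $\Psi$ is nondecreasing in each argument, is homogeneous of degree one, and lies between its two arguments. If an exponential function has integral $x$ on $[-h,0]$ and integral $a$ on $[0,h]$, then its value at zero is $\Psi(a,x)/h$.

**Lemma 2.1.** Suppose that $P\in\mathcal L$ and $b_y>0$ for all $y$. Then $c_y\le e_y$ for all $y$, and

$$\Psi\Big(a_y,\ \big(c-\textstyle\sum_{y'\ne y}e_{y'}\big)_+\Big)\ \le\ h\,g_y(0)\ \le\ \Psi(a_y,e_y).\tag{2.1}$$

All proofs are in Appendix A. Both bounds in (2.1) are identified, and they hold at every bandwidth with positive $b_y$. They coincide when $c=\sum_ye_y$. The gap $\sum_ye_y-c$ is therefore an observable measure of the extrapolation bias.

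**Remark 2.4.** The data below the cutoff cannot be dropped. Multiplying one $g_y$ by $\exp\{-\lambda(1-r/t)_+\}$, with $\lambda,t>0$, preserves log-concavity and lowers $\ell_y(0)$ by $\lambda$. As $t\to0$, its effect on the distribution of $(R,Y)$ given $R\ge0$ vanishes in total variation.

### 2.3. The confidence interval

Let $m=\lfloor n/2\rfloor$, and divide the sample by index into two parts of size $m$, omitting one observation if $n$ is odd. For $\alpha\in(0,1)$, we proceed as follows.

1. Let $\tilde a_y,\tilde b_y,\tilde c$ be the cell frequencies in the first part at bandwidth $h$. If $\tilde b_y>0$ and $1/2\le\tilde a_y/\tilde b_y\le2$ for all $y$, put
$$W(h)\equiv\Big(1-\frac{\tilde c}{\sum_y\tilde a_y^2/\tilde b_y}\Big)_++\big(m\min_y\tilde b_y\big)^{-1/2}.$$
Otherwise put $W(h)=\infty$. Let $\hat h$ be the smallest minimizer of $W$.

2. From the second part, compute equal-tailed Clopper–Pearson (1934) intervals $[\underline a_y,\overline a_y]$, $[\underline b_y,\overline b_y]$, and $[\underline c,\overline c]$ for the cell probabilities at $\hat h$. Each has level $1-\alpha'$, where $\alpha'=\alpha/(2J+1)$.

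3. Put $\overline e_y=\overline a_y^2/\underline b_y$, $\ u_y=\Psi(\overline a_y,\overline e_y)$, and $l_y=\Psi\big(\underline a_y,(\underline c-\sum_{y'\ne y}\overline e_{y'})_+\big)$. Report
$$[L_y,U_y]\equiv\Big[\frac{l_y}{l_y+\sum_{y'\ne y}u_{y'}},\ \frac{u_y}{u_y+\sum_{y'\ne y}l_{y'}}\Big].$$

If $W$ is infinite everywhere, or if some $\underline b_y$ is zero, we report $[L_y,U_y]=[0,1]$. An interval with $L_y>U_y$ is empty. The function $W$ is a right-continuous step function that jumps only at the points $|R_i|$ and $R_i/2$, so Step 1 is a finite search. The output does not depend on the unit in which $R$ is measured.

To describe the length, define for $P\in\mathcal L(\eta)$

$$B(h)\equiv\max_y\{2\ell_y(0)-\ell_y(h)-\ell_y(-h)\},\qquad S(h)\equiv\max_y\max_{r=\pm h}\{\ell_y(0)-\ell_y(r)\}.$$

By concavity, both are nonnegative and nondecreasing, and by continuity both tend to zero with $h$. Let

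$$\delta_n\equiv\min\Big\{1,\ \inf_{h>0:\,S(h)\le1}\Big[B(h)+\frac1{\sqrt{n\,g(0)\,h}}\Big]\Big\}.\tag{2.2}$$

This is the smallest sum of curvature and sampling error over windows on which the densities stay comparable to their values at the cutoff.

**Theorem 2.1.** Let $n\ge2$.

(i) For every $P\in\mathcal L$, we have $P(L_y\le p_y\le U_y\text{ for all }y)\ge1-\alpha$.

(ii) There is a constant $K$, depending only on $\alpha$ and $\eta$, such that for every $P\in\mathcal L(\eta)$,
$$E_P\Big[\max_y\big\{(L_y-p_y)^2+(U_y-p_y)^2\big\}\Big]\le K\delta_n^2.$$

Part (ii) bounds both the expected length of the interval and the root mean squared error of its midpoint by a constant times $\delta_n$. The next lemma bounds the rate of $\delta_n$ using only the smoothness of the running variable's density.

**Lemma 2.2.** If $P\in\mathcal L(\eta)$ and $S(H)\le1$, then for $0<h\le H$,

$$B(h)\le\frac1\eta\Big\{\frac{2g(0)-g(h)-g(-h)}{g(0)}+\frac{2h^2}{H^2}\Big\}.$$

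Consequently, $\delta_n=O(n^{-\beta/(2\beta+1)})$ for any $\beta\in[1,2]$ such that

$$\big(2g(0)-g(h)-g(-h)\big)_+=O(h^\beta)\quad\text{as }h\to0.\tag{2.3}$$

On $\mathcal L(\eta)$, condition (2.3) always holds with $\beta=1$, because a concave function is locally Lipschitz in the interior of its domain. It holds with $\beta=2$ if $g$ is twice differentiable at zero. If every $\ell_y$ is affine near zero, then (2.2) gives $\delta_n=O(n^{-1/2})$. The same interval attains all of these rates.

## 3. Comparison with other valid intervals

### 3.1. Intervals that observe the outcome on both sides

Following Cai et al. (2013), we compare our interval at a given $P$ with all intervals that are valid over $\mathcal L$, including those designed to be short at $P$. We also give the competitors the complete data $\{R_i,Y_i\}_{i=1}^n$, including the outcomes below the cutoff.

**Theorem 3.1.** Let $\alpha<1/2$. There is a constant $\kappa>0$, depending only on $\alpha$ and $\eta$, with the following property. Let $n\ge2$ and $y\in\mathcal Y$, and let $CI$ be a possibly randomized interval, based on the complete data, that covers $p_y$ with probability at least $1-\alpha$ throughout $\mathcal L$. Then

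$$E_P|CI|\ge\kappa\,\delta_n\qquad\text{for every }P\in\mathcal L(\eta).$$

Theorems 2.1 and 3.1 determine the shortest attainable expected length, up to constants, at every distribution in $\mathcal L(\eta)$ and every sample size. In particular, never observing the outcome on one side of the cutoff costs at most a constant factor.

### 3.2. Intervals that condition on the running variable

The finite-sample intervals of Armstrong and Kolesár (2018) and Ishihara et al. (2025) have coverage conditional on $R_1,\dots,R_n$. Our interval has unconditional coverage, and this difference cannot be avoided.

**Theorem 3.2.** Let the outcomes be binary. Suppose that a confidence set $CS$ covers $\tau$ with probability at least $1-\alpha$ given $R_1,\dots,R_n$, almost surely, under every distribution that satisfies Assumption 2.1. Then, under every such distribution $P$,

$$P(t\in CS)\ge1-\alpha\quad\text{for all }t\in(-1,1),$$

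and the expected Lebesgue measure of $CS$ is at least $2(1-\alpha)$.

A regression function with any given curvature is compatible with the assumption if the running variable is sufficiently concentrated. Conditioning discards the evidence about how concentrated it is.

## 4. Uniformly valid inference on treatment effects

### 4.1. Sharp designs

Let the outcomes be binary. Apply Section 2.3 to each potential outcome at level $1-\alpha/2$, and let $[L^{(d)},U^{(d)}]$ be the resulting interval for $p_{d,1}$. Define

$$CI_\tau\equiv\big[L^{(1)}-U^{(0)},\ U^{(1)}-L^{(0)}\big].$$

Let $\bar\delta_n$ be the larger of the two values of (2.2).

Theorem 3.1 does not directly give a lower bound for $\tau$. The two potential outcomes share the density $g$, so a perturbation of one must be matched by the other. We construct such perturbations under the following condition.

**Assumption 4.1.** There are $H>0$ and $\Lambda\ge1$ such that, on $[-H,H]$, the four functions $\ell_{d,y}$ are finite and $\Lambda\ell_{d,y}-\ell_{d',y'}$ is concave for all $d,y,d',y'$. None of the four functions is affine on a neighborhood of zero.

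**Theorem 4.1.** Under Assumption 2.1, $CI_\tau$ covers $\tau$ with probability at least $1-\alpha$. Suppose further that, under $P$, the distributions of $(R,Y(0))$ and $(R,Y(1))$ belong to $\mathcal L(\eta)$.

(i) We have $E_P|CI_\tau|\le K\bar\delta_n$, where $K$ depends only on $\alpha$ and $\eta$.

(ii) Let $\alpha<1/2$, and let $P$ satisfy Assumption 4.1. For all sufficiently large $n$, every interval $CI$ with coverage at least $1-\alpha$ for $\tau$ under Assumption 2.1 satisfies $E_P|CI|\ge\kappa\bar\delta_n$. The constant $\kappa>0$ depends only on $\alpha$, $\eta$, and $\Lambda$.

Assumption 4.1 holds if each $\ell_{d,y}$ is twice continuously differentiable near zero with $\ell_{d,y}''(0)<0$, as in a probit model with a normal running variable. The optimal length then has exact order $n^{-2/5}$. It also holds if $R$ has a Laplace distribution centered at the cutoff and is independent of the potential outcomes. The optimal length then has exact order $n^{-1/3}$. We do not claim optimality for $\tau$ when Assumption 4.1 fails.

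### 4.2. Fuzzy designs

Now let $D(z)$ be the treatment taken under assignment $z$, where the actual assignment is $1\{R\ge0\}$. The outcome is binary. The pair $X(z)\equiv(D(z),Y(D(z)))$ takes values in a known subset of $\{0,1\}^2$ with at least two elements. Cells excluded by design are left out of this subset.

We assume that the distribution of $(R,X(z))$ belongs to $\mathcal L$ for $z=0,1$. The log-concavity requirement holds in a generalized Roy model whose latent indices have a jointly log-concave density with $R$, because each cell is an intersection of two half-spaces.

Let $\tau_D$ and $\tau_Y$ be the jumps in the treatment and outcome probabilities. Suppose that $\tau_D>0$ and $\theta\equiv\tau_Y/\tau_D\in[-1,1]$. The latter holds when there are no defiers, since $\theta$ is then the average effect for compliers (Hahn, Todd, and van der Klaauw, 2001).

Apply Section 2.3 to $X(0)$ and $X(1)$ at level $1-\alpha/2$. Both jumps are signed sums of cell probabilities at the cutoff, so the corresponding sums of endpoints give intervals $CI_D$ and $CI_Y$. Define

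$$CS_\theta\equiv\{\theta'\in[-1,1]:\ \theta's=t\text{ for some }s\in CI_D,\ t\in CI_Y\}.$$

**Theorem 4.2.** Under the conditions of this subsection, $CS_\theta$ covers $\theta$ with probability at least $1-\alpha$, however small $\tau_D$ is. If both distributions belong to $\mathcal L(\eta)$, then its expected diameter is at most $K\bar\delta_n/\tau_D$, where $K$ depends only on $\alpha$ and $\eta$.

### 4.3. Real-valued outcomes

We return to the sharp design, with $\tau=E[Y(1)-Y(0)\mid R=0]$.

**Assumption 4.2.** For $d=0,1$, the pair $(R,Y(d))$ has a log-concave density on $\mathbb R^2$. Zero is an interior point of the support of $R$.

Suppose first that the outcome is known to lie in $[0,1]$. We replace it with $1\{Y_i>V_i\}$, where the $V_i$ are independent and uniform on $[0,1]$, and use $CI_\tau$. This standard randomization preserves conditional means (see Gossner and Schlag, 2013). Here it also preserves log-concavity.

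For a general outcome, we construct an interval for $E[Y(1)\mid R=0]$ as follows.

1. Set aside $\lfloor n/2\rfloor$ observations. Among them, take the $\lceil\sqrt n\rceil$ treated observations closest to the cutoff, and let $q_1$ and $q_2$ be the lower and upper quartiles of their outcomes. Put $s=q_2-q_1$, $\ q_0=q_1-s\log_2n$, and $q_3=q_2+s\log_2n$. Report $\mathbb R$ if there are too few treated observations or if $s=0$.

2. With the remaining observations, apply Section 2.3 at level $1-\alpha/6$ to each of $1\{Y_i\le q_1\}$, $\ 1\{Y_i>q_2\}$, and $1\{Y_i>V_i\}$. Here the $V_i$ are independent and uniform on $[q_0,q_3]$.

3. If either of the first two upper limits exceeds $1/3$, report $\mathbb R$. Otherwise, with $[L,U]$ denoting the third interval, report
$$\big[\,q_0+(q_3-q_0)L-s/n,\ \ q_0+(q_3-q_0)U+s/n\,\big].$$

We do the same for $Y(0)$ and subtract the two intervals as in Section 4.1.

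**Theorem 4.3.** Under Assumption 4.2 and for every $n\ge4$, the general interval covers $\tau$ with probability at least $1-\alpha$. So does the first interval if the outcomes lie in $[0,1]$. If (2.3) holds for some $\beta\in[1,2]$, then their lengths are $O_P(n^{-\beta/(2\beta+1)}\log n)$ and $O_P(n^{-\beta/(2\beta+1)})$, respectively.

## 5. Conclusion

If the running variable has a log-concave density given each binary potential outcome, then its observed density supplies the information that is usually provided by a smoothness constant. The resulting interval is valid in finite samples. When the outcome probabilities are bounded away from zero and one, its length is optimal up to a constant for each potential outcome. Under comparable curvature, the same is true for the treatment effect in large samples.

Three questions remain open. Sample splitting and the Bonferroni step are wasteful, and we do not know the best attainable constant. Our constants depend on $\eta$, so we have not established optimality for rare outcomes. We also do not know whether the logarithmic factor for unbounded outcomes is necessary.

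## Appendix A. Proofs

Unless stated otherwise, $K$ and $\kappa$ denote positive constants that depend only on $\alpha$ and $\eta$ and may change between appearances. Note that $J\le1/\eta$ on $\mathcal L(\eta)$. We first record three facts.

*Slopes.* If $S(h)\le1$, concavity gives

$$\ell_y(r)-\ell_y(0)\le|r|/h\ \text{ for all }r,\qquad \ell_y(r)-\ell_y(0)\ge-|r|/h\ \text{ for }|r|\le h.\tag{A.1}$$

*Chords.* If $S(h)\le1$, let $k_y$ equal $\ell_y$ minus its chord on $[-h,h]$, and zero elsewhere. On $[-h,h]$ this function is concave and vanishes at both endpoints. Hence

$$0\le k_y\le2k_y(0),\qquad \max_y2k_y(0)=B(h).\tag{A.2}$$

*Two-point bound.* Let $P'$ have density proportional to $\exp(-\varphi)$ with respect to $P$, where $\varphi\ge-1$. We have $|1-\exp(-\varphi/2)|\le|\varphi|$, and normalizing a vector at most doubles its distance from a unit vector. The $L^2$ distance between the root densities is therefore at most $2(E_P\varphi^2)^{1/2}$. It follows that the two $n$-sample distributions are within total variation distance $2(nE_P\varphi^2)^{1/2}$.

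Suppose that this bound is at most $1/2-\alpha$, and that an interval covers a parameter $t(\cdot)$ with probability at least $1-\alpha$ under both distributions. Then, under $P$, it contains both parameter values with probability at least $1/2-\alpha$. Hence

$$E_P|CI|\ge(1/2-\alpha)\,|t(P)-t(P')|.\tag{A.3}$$

**Proof of Lemma 2.1.** If $a_y=0$, then the interval $\{g_y>0\}$ lies in $[h,\infty)$, because $b_y>0$. Thus $c_y=g_y(0)=0$, and the claims for this $y$ are immediate.

Suppose that $a_y>0$. Let $G$ be the exponential function with integrals $a_y$ on $[0,h]$ and $b_y$ on $[h,2h]$. Its integral on $[-h,0]$ is $e_y$. Since $g_y$ and $G$ have the same integral on $[h,2h]$, there is $r_1\in(h,2h)$ with $g_y(r_1)\ge G(r_1)$.

If $g_y(r_0)>G(r_0)$ for some $r_0\le0$, then concavity of $\log(g_y/G)$ gives $g_y>G$ on $[r_0,r_1)$. This contradicts the equality of the integrals on $[0,h]$. Hence $g_y\le G$ on $(-\infty,0]$. It follows that $c_y\le e_y$ and $hg_y(0)\le\Psi(a_y,e_y)$.

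Next, if $c_y>0$, let $\tilde G$ be the exponential function with integrals $c_y$ on $[-h,0]$ and $a_y$ on $[0,h]$. Each of $(-h,0)$ and $(0,h)$ contains a point at which $g_y\ge\tilde G$. By concavity, $hg_y(0)\ge h\tilde G(0)=\Psi(a_y,c_y)$. The inequality $hg_y(0)\ge\Psi(a_y,c_y)$ is trivial if $c_y=0$. Finally, $c_y=c-\sum_{y'\ne y}c_{y'}\ge c-\sum_{y'\ne y}e_{y'}$, and $\Psi$ is monotone. ∎

**Proof of Theorem 2.1.** Condition on the first part of the sample, which fixes $\hat h$. With probability at least $1-\alpha$, all $2J+1$ Clopper–Pearson intervals cover. On this event, either we report $[0,1]$, or Lemma 2.1 and the monotonicity of $\Psi$ give $l_y\le\hat hg_y(0)\le u_y$ for all $y$. This proves (i).

For (ii), write $\delta=\delta_n$. All errors are at most one, so we may assume $\delta<1$. The constants in $O(\cdot)$ below depend only on $\alpha$ and $\eta$.

Call $h$ *balanced* if $b_y>0$ and $1/4\le a_y/b_y\le4$ for all $y$. For balanced $h$, define

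$$e_+=\sum_ye_y,\qquad \gamma=1-c/e_+,\qquad \sigma=(m\min_yb_y)^{-1/2},\qquad w(h)=\min\{1,\gamma+\sigma\}.$$

Lemma 2.1 gives $\gamma\ge0$. Put $w(h)=1$ for other $h$, and put $w(\hat h)=1$ if $W$ is infinite everywhere.

*Step 1: the error at a fixed bandwidth.* We show that the conditional expectation of the quantity in (ii), given the first part, is at most $Kw(\hat h)^2$. We may assume that $\hat h$ is balanced.

Consider a cell with probability $\pi$ and count $N$ in the second part, and let $\pi'$ be either of its confidence limits. Under the binomial distribution with parameter $\pi'$, both tails at $N$ have probability at least $\alpha'/2$. Chebyshev's inequality gives $(N-m\pi')^2\le2m\pi'/\alpha'$, and hence $|\sqrt N-\sqrt{m\pi'}|\le\sqrt{2/\alpha'}$. Also, $E(\sqrt N-\sqrt{m\pi})^2\le1$. Let $\xi$ be the largest value of $\sqrt m\,|\sqrt{\pi'}-\sqrt\pi|$ over all cells and limits. Then $E\xi^2\le K$.

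Put $\varepsilon=\gamma+\xi\sigma$, and suppose that $\varepsilon$ is below a small constant. The limits for $a_y$ and $b_y$ then have relative error $O(\varepsilon)$, and in particular $\underline b_y>0$. Since $c\le e_+$ and $\min_yb_y\le16e_+$,

$$|\underline c-c|\le2\xi\sqrt{c/m}+\xi^2/m=O(\varepsilon e_+).$$

Moreover, $c-\sum_{y'\ne y}e_{y'}=e_y-\gamma e_+$. Thus the second arguments of $\Psi$ in $l_y$, in $u_y$, and in (2.1) all equal $e_y+O(\varepsilon e_+)$.

By monotonicity and homogeneity, multiplying one argument of $\Psi$ by $\lambda\ge0$ multiplies its value by a factor between $1$ and $\lambda$. Also, $e_y/4\le\Psi(a_y,e_y)\le4e_y$. Hence

$$|\Psi(a_y,x)-\Psi(a_y,e_y)|\le4|x-e_y|\quad\text{for all }x\ge0.$$

It follows that $l_y$, $u_y$, and $\hat hg_y(0)$ all equal $\Psi(a_y,e_y)+O(\varepsilon e_+)$. Because $\sum_y\Psi(a_y,e_y)\ge e_+/4$, we obtain $|L_y-p_y|+|U_y-p_y|\le K\varepsilon$. This inequality is trivial when $\varepsilon$ is not small. Squaring and taking expectations proves the claim.

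*Step 2: uniform control of the first part.* Put $M=\delta^{-2}\ge1$, and define

$$Z=\sup\frac{|\tilde\pi-\pi|}{\pi+M/m}.$$

The supremum is over all $h>0$ and the $2J+1$ cells, where $\pi$ is the probability of a cell and $\tilde\pi$ is its frequency in the first part. We claim that $EZ^6\le K\delta^6$.

Let $N(u)$ count how many of $m$ independent uniform variables fall in $[0,u]$. The process $(N(u)-mu)/(1-u)$ is a martingale. Doob's inequality and the sixth central moment of the binomial distribution give

$$E\sup_{u\le s}|N(u)-mu|^6\le K(1+ms)^3$$

for $s\le1/2$. By symmetry about $1/2$, the bound holds for all $s\le1$. Summing over the ranges $mu\le M$ and $2^{j-1}M<mu\le2^jM$, $j\ge1$, yields

$$E\sup_u\Big(\frac{|N(u)-mu|}{mu+M}\Big)^6\le K\sum_{j\ge0}(2^jM)^{-3}\le K\delta^6.$$

By the quantile transformation, the same bound holds for each of the nested families $\{0\le R\le x,Y=y\}$, $\{R>x,Y=y\}$, and $\{-x\le R<0\}$, indexed by $x>0$. This covers the cells $a_y$ and $c$.

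The cell $b_y$ is a difference of two members of the first family, and also of two members of the second. It therefore suffices to show that

$$\min\Big\{\int_0^{2h}g_y,\ \int_h^\infty g_y\Big\}\le4b_y.\tag{A.4}$$

Let $g^*=\sup_{[0,h]}g_y$. If $g_y(2h)\ge g^*/2$, then log-concavity gives $g_y\ge g^*/2$ on $[h,2h]$. Hence $a_y\le2b_y$, and (A.4) holds.

Otherwise, some $r_0\in[0,h]$ has $g_y(r_0)>2g_y(2h)$. Then $g_y\ge g_y(2h)$ on $[h,2h]$, and $g_y(r)\le g_y(2h)\,2^{-(r-2h)/(2h)}$ for $r\ge2h$. Hence $\int_{2h}^\infty g_y\le2hg_y(2h)/\log2\le3b_y$, and (A.4) holds again.

*Step 3: a good bandwidth.* Choose $h$ with $S(h)\le1$ and $B(h)+(ng(0)h)^{-1/2}\le2\delta$, and put $h_*=h/8$. By (A.1), at $h_*$ we have $|\log(a_y/b_y)|\le3/8<\log2$. Each cell probability at $h_*$ is also at least $\kappa g(0)h$, and hence at least $\kappa M/m$.

By (A.2), on $[-h,h]$ each $g_y$ lies between an exponential function and $\exp\{B(h)\}$ times that function. The extrapolation $e_y$ is exact for exponential functions. Therefore, at $h_*$, we have $e_y\le\exp\{2B(h)\}c_y$, and so $\gamma\le2B(h)\le4\delta$.

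*Step 4: the selected bandwidth.* Put $T=1+Z/\delta$, so that $ET^6\le K$. We show that

$$w(\hat h)\le KT^3\delta.\tag{A.5}$$

Since $w\le1$, we may assume that $T^3\delta$ is below a small constant.

By Step 3, all frequencies at $h_*$ have relative error $O(Z)$. Hence $W(h_*)$ is finite, and $W(\hat h)\le W(h_*)\le K_1T\delta\le1/2$ for a constant $K_1$. At $\hat h$, it follows that

$$m\tilde b_y\ge\frac{M}{K_1^2T^2},\qquad \tilde a_y\ge\frac{\tilde b_y}2,\qquad \tilde c\ge\frac12\sum_y\frac{\tilde a_y^2}{\tilde b_y}\ge\frac18\min_y\tilde b_y.$$

Every cell at $\hat h$ therefore satisfies $|\tilde\pi-\pi|\le Z(\pi+8K_1^2T^2\tilde\pi)$. Because $Z\le T\delta$, this gives $\pi/\tilde\pi=1+O(T^3\delta)$. Thus $\hat h$ is balanced, and at $\hat h$ we have $\gamma+\sigma\le2W(\hat h)+O(T^3\delta)$.

This proves (A.5). Hence $Ew(\hat h)^2\le K\delta^2$, and Step 1 gives (ii). ∎

**Proof of Lemma 2.2.** By (A.1), $|\ell_y(\pm h)-\ell_y(0)|\le h/H\le1$. Put $B_y=2\ell_y(0)-\ell_y(h)-\ell_y(-h)\ge0$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ gives

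$$\frac{g_y(h)+g_y(-h)}{g_y(0)}\le2-B_y+\frac{2h^2}{H^2}.$$

Multiply by $p_y$, sum over $y$, and use $\sum_yp_yB_y\ge\eta B(h)$. This proves the first claim. For the second, take $h=n^{-1/(2\beta+1)}$ in (2.2). ∎

**Proof of Theorem 3.1.** Write $\delta=\delta_n$, and put $h=9/(ng(0)\delta^2)$ and $\varepsilon=\kappa_0\delta$, where $\kappa_0\le1/3$ is chosen below. We find a category $y^*$ and a function $\varphi\ge0$, continuous at zero, such that

$$\ell_{y^*}-\varphi\text{ is concave},\qquad\varphi(0)=\varepsilon,\qquad\int g_{y^*}\varphi^2\le K\varepsilon^2g(0)h.\tag{A.6}$$

*Case 1: $S(h)\le1$.* Since $(ng(0)h)^{-1/2}=\delta/3$, definition (2.2) gives $B(h)\ge2\delta/3$. By (A.2), some $y^*$ has $k_{y^*}(0)\ge\delta/3\ge\varepsilon$. Take $\varphi=\varepsilon k_{y^*}/k_{y^*}(0)$.

The function $\ell_{y^*}-k_{y^*}$ is concave, because it is the minimum of $\ell_{y^*}$ and the line through its chord. The function $\ell_{y^*}-\varphi$ is a convex combination of this function and $\ell_{y^*}$. Finally, $\varphi\le2\varepsilon$, and (A.1) gives the integral bound in (A.6).

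*Case 2: $S(h)>1$.* By repeated halving, choose $t<h$ with $S(t)\le1<S(2t)$. After reflecting $r$ if necessary, some $y^*$ has $\ell_{y^*}(2t)<\ell_{y^*}(0)-1$. Concavity gives $\ell_{y^*}(r)-\ell_{y^*}(0)\le-r/(2t)$ for $r\ge2t$. Together with (A.1) at $t$, this yields

$$g_{y^*}(r)\le g(0)\exp\{3-r/(2t)\}\qquad\text{for }r\ge-t.$$

The convex function $\varphi(r)=\varepsilon(1+r/t)_+$ therefore satisfies (A.6).

In either case, multiply $g_{y^*}$ by $\exp(-\varphi)$, leave the other categories unchanged, and normalize. The resulting distribution $P'$ belongs to $\mathcal L$.

The probability of $y^*$ at the cutoff falls by at least $p_{y^*}(1-p_{y^*})\{1-\exp(-\varepsilon)\}$. The probability of any other $y$ rises by at least $p_yp_{y^*}\{1-\exp(-\varepsilon)\}$. Hence every $p_y$ changes by at least $\eta^2\varepsilon/2$. By (A.6), $n\int g_{y^*}\varphi^2\le9K\kappa_0^2$. For sufficiently small $\kappa_0$, inequality (A.3) applies and proves the theorem. ∎

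**Proof of Theorem 3.2.** Fix $P$, $t\in(-1,1)$, and $\varepsilon>0$. Choose twice continuously differentiable functions $f_0,f_1:\mathbb R\to(0,1)$, constant outside a compact set, such that $f_1(0)-f_0(0)=t$ and

$$\sum_{d=0,1}\int\big|f_d(r)-P(Y(d)=1\mid R=r)\big|\,g(r)\,dr\le\varepsilon.$$

The second derivatives of $\log f_d$ and $\log(1-f_d)$ are bounded. Hence Assumption 2.1 holds when these regression functions are combined with a centered normal running variable of sufficiently small variance.

The normal density is positive everywhere. Thus, under the regression functions $f_0$ and $f_1$, the conditional probability that $t\in CS$ is at least $1-\alpha$ for Lebesgue-almost every $(R_1,\dots,R_n)$.

Integrate this inequality against $\prod_ig(r_i)$. The resulting distribution of the observed sample is within total variation distance $n\varepsilon$ of that under $P$. Hence $P(t\in CS)\ge1-\alpha-n\varepsilon$. Let $\varepsilon\to0$, and then integrate over $t$. ∎

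**Proof of Theorem 4.1.** Coverage and (i) follow from Theorem 2.1.

For (ii), put $h=9/(ng(0)\bar\delta_n^2)$. Under Assumption 4.1, $B(t)>0$ for every $t>0$. Thus (2.2) gives $\liminf_n n\bar\delta_n^2\ge1/(g(0)t)$ for every $t>0$, and so $h\to0$. Take $n$ so large that $h\le H/4$ and all four functions $\ell_{d,y}$ are Lipschitz on $[-2h,2h]$ with constant $1/(2h)$. In particular, $S(h)\le1$ for both potential outcomes.

As in Case 1 of the proof of Theorem 3.1, one of the four functions, say $\ell^*$, has a chord difference $k$ with $k(0)\ge\bar\delta_n/3$. Put $\varepsilon=\kappa_0\bar\delta_n$ with $\kappa_0\le1/(6\Lambda)$, and put $\lambda=\varepsilon/k(0)\le1/(2\Lambda)$.

*Step 1: spreading the curvature.* Define

$$\rho(r)=(1-r^2/h^2)_+,\qquad\mu=\varepsilon\rho/2-\lambda k.$$

On $[-h,h]$,

$$\ell_{d,y}+\mu=\big[\ell_{d,y}/2-\lambda k\big]+\big[\ell_{d,y}/2+\varepsilon\rho/2\big].\tag{A.7}$$

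Up to an affine function, the first bracket equals $\lambda(\Lambda\ell_{d,y}-\ell^*)+(1/2-\lambda\Lambda)\ell_{d,y}$, so it is concave. The second bracket is also concave.

The left derivative of $k$ at $h$ is at most $-k(0)/h$. Hence the left derivative of $\mu$ at $h$ is at least $-\varepsilon/h+\lambda k(0)/h=0$. Similarly, its right derivative at $-h$ is at most zero. Since $\mu$ vanishes outside $(-h,h)$, each $\ell_{d,y}+\mu$ is concave on $\mathbb R$.

*Step 2: changing one potential outcome.* Put $\nu=\varepsilon/11$, $\ v=\nu\rho^2$, and $\omega=\ell_{1,1}-\ell_{1,0}$. For $y\in\{0,1\}$, define

$$\zeta_y=yv-F(\omega,v),\qquad F(\omega,v)=\log\frac{1+\exp(\omega+v)}{1+\exp(\omega)}$$

on $[-h,h]$, and put $\zeta_y=0$ elsewhere. Then $\sum_yg_{1,y}\exp(\zeta_y)=g$ and $|\zeta_y|\le v$. We claim that $\ell_{1,y}+\mu+\zeta_y$ is concave.

Suppose first that $\ell_{1,0}$ and $\ell_{1,1}$ are smooth. The partial derivatives of $F$ satisfy

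$$0\le F_v\le1,\qquad|F_\omega|,\,|F_{\omega\omega}|\le\nu/4,\qquad|F_{\omega v}|,\,|F_{vv}|\le1/4.$$

On $(-h,h)$, we have $|\omega'|\le1/h$, $\ |v'|\le2\nu/h$, and $|v''|\le8\nu/h^2$. Assumption 4.1 gives $|\omega''|\le2\Lambda|\ell_{1,y}''|$. By the chain rule,

$$|\zeta_y''|\le\frac{(8+\tfrac14+1+\nu)\,\nu}{h^2}+\frac{\nu\Lambda}2|\ell_{1,y}''|\le\frac\varepsilon{h^2}+\frac12|\ell_{1,y}''|.$$

The second bracket in (A.7) has second derivative $-\varepsilon/h^2-|\ell_{1,y}''|/2$. It therefore remains concave after $\zeta_y$ is added.

For nonsmooth functions, convolve $\ell_{1,0}$ and $\ell_{1,1}$ with a common smooth probability kernel of small support. On $[-h,h]$, this preserves concavity, the comparison in Assumption 4.1, and the Lipschitz bound. Concavity of $\ell_{1,y}/2+\varepsilon\rho/2+\zeta_y$ then passes to the uniform limit.

Finally, $|\zeta_y|\le v$ shows that $\zeta_y$ has derivative zero at $\pm h$. The argument at the endpoints in Step 1 therefore still applies, and the claim follows.

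*Step 3: the alternative.* Replace $g_{0,y}$ with $g_{0,y}\exp(\mu)$, and replace $g_{1,y}$ with $g_{1,y}\exp(\mu+\zeta_y)$. Both pairs sum to $g\exp(\mu)$. Normalize, and take the potential outcomes to be independent given $R$. This defines a distribution $P'$ that satisfies Assumption 2.1.

At the cutoff, the log odds of $Y(1)$ rise by $\nu$, and those of $Y(0)$ do not change. Hence $\tau$ rises by at least $\eta^2\nu/2$. Before normalization, the log-density of an observation changes by at most $3\varepsilon\le1$ on $\{|R|\le h\}$ and does not change elsewhere. By (A.1), the two-point bound thus has $nE_P\varphi^2\le Kn\varepsilon^2g(0)h=9K\kappa_0^2$. For sufficiently small $\kappa_0$, inequality (A.3) proves (ii). ∎

**Proof of Theorem 4.2.** By Theorem 2.1(i), with probability at least $1-\alpha$ we have both $\tau_D\in CI_D$ and $\tau_Y\in CI_Y$. On this event, $\theta\in CS_\theta$. If $\theta's=t$ and $|\theta'|\le1$, then

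$$\tau_D|\theta'-\theta|=|\theta'\tau_D-\tau_Y|\le|s-\tau_D|+|t-\tau_Y|.$$

The bound on the diameter now follows from Theorem 2.1(ii). ∎

**Proof of Theorem 4.3.** Fix one potential outcome. Let $\phi(r,x)$ be the joint density of $(R,Y)$, and let $F$ now denote the conditional distribution function of $Y$ at $R=0$.

The function $\phi$ is continuous off the boundary of its convex support. The line $r=0$ meets the interior of the support, so it meets the boundary in at most two points. The marginal density $g$ is log-concave and positive near zero, and hence continuous there. Scheffé's lemma gives

$$\int|\phi(r,x)-\phi(0,x)|\,dx\to0\qquad\text{as }r\to0.\tag{A.8}$$

Condition on the observations that were set aside, if any. Each binary variable in Section 4.3 has

$$g_1(r)=\int\chi(x)\phi(r,x)\,dx,\qquad g_0(r)=\int\{1-\chi(x)\}\phi(r,x)\,dx,$$

where $\chi$ is either the indicator of a half-line or a uniform distribution function. Both $\chi$ and $1-\chi$ are log-concave. By Prékopa's theorem and (A.8), the corresponding distribution belongs to $\mathcal L$.

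For outcomes in $[0,1]$, the success probability at the cutoff is $E[Y\mid R=0]\in(0,1)$. Theorem 2.1 and Lemma 2.2 then give both claims for the first interval.

For the general interval, suppose that all three binary intervals cover, which has probability at least $1-\alpha/2$. If the reported interval is not $\mathbb R$, then $F(q_1)\le1/3$ and $1-F(q_2)\le1/3$. By Prékopa's theorem, $F$ and $1-F$ are log-concave. Hence

$$1-F(q_2+ts)\le2^{-t}/3,\qquad F(q_1-ts)\le2^{-t}/3\qquad\text{for }t\ge0.$$

Integration shows that $E[(Y-q_3)_+\mid R=0]$ and $E[(q_0-Y)_+\mid R=0]$ are each at most $s/(2n)$. The quantity $q_0+(q_3-q_0)P(Y>V\mid R=0)$ is the conditional mean of $Y$ clipped to $[q_0,q_3]$. Thus the reported interval contains $E[Y\mid R=0]$. A union bound over the two potential outcomes proves coverage.

It remains to bound the length. The $\lceil\sqrt n\rceil$ selected values of $R$ tend to zero in probability. Given the running variables, their outcomes are independent, and by (A.8) their distributions converge uniformly to $F$ in total variation. Since $F$ has a log-concave density, $q_1$ and $q_2$ converge in probability to its quartiles.

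The three success probabilities at the cutoff therefore converge to $1/4$, $1/4$, and $1/2$. With probability tending to one, all three distributions belong to $\mathcal L(1/5)$.

By (A.8), we can choose a fixed $H>0$ with $\int|\phi(\pm H,x)-\phi(0,x)|\,dx\le g(0)/10$. On the preceding event, all three variables satisfy $g_y(\pm H)\ge g_y(0)/2$, and hence $S(H)\le1$. Lemma 2.2 then bounds their values of $\delta_n$ by one nonrandom constant times $n^{-\beta/(2\beta+1)}$.

By Theorem 2.1(ii), the first two upper limits are below $1/3$ with probability tending to one, and $|U-L|=O_P(n^{-\beta/(2\beta+1)})$. Since $q_3-q_0=O_P(\log n)$, the result follows. ∎
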